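# Nearest-Neighbor Penalty Graphs for Fusion Learning of Functional Linear Regression: When a Bounded Number of Neighbors Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-constrained fusion estimators often join each subgroup to its $k$ nearest neighbors among preliminary estimates. Recovering a true group then depends on whether the nearest-neighbor graph of the estimation noise is connected. In the plane, connectivity requires $k$ to grow logarithmically with the number of points. We show that random functions behave differently. For every fixed Gaussian law on a separable Hilbert space, we determine, up to absolute constants, the smallest $k$ for which the undirected graph of an independent sample is connected with probability tending to one. It is finite for covariance eigenvalues of order $j^{-\alpha}$, and of order $\alpha$ when they are asymptotic to $cj^{-\alpha}$. It is infinite under finite rank or superpolynomial decay. For covariances that change with the sample size $m$, a bounded $k$ suffices when the stable rank is at least of order $\log m$. We apply this to multi-group functional linear regression with Gaussian errors, shared environments, and finitely many large, separated groups. Under the stable rank condition, a penalty with linearly many terms recovers the groups of coefficient functions, whereas the same construction fails for the intercepts under every tuning.

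**Key Words:** Connectivity; Gaussian measure; Graph-constrained lasso; Nearest neighbors; Subgroup recovery.

## 1. INTRODUCTION

A central task in genotype-by-environment studies is to find the genotypes that respond alike to the weather. Yu et al. (2023) approach it through a multi-group functional linear model (FLM), in which every genotype, or subgroup, has its own intercept and coefficient functions. Their functional graph-constrained adaptive fused lasso (fGAFL) penalizes differences only along the edges of a graph, which reduces the number of penalty terms. One of their constructions, also used in their two-step estimator, joins each subgroup to its $k$ nearest neighbors among preliminary estimates. Their theory concerns the complete graph, and $k$ is chosen empirically.

This paper asks how large $k$ has to be. Within a true group the preliminary estimates differ only by noise, so the penalty graph on that group is a nearest-neighbor graph of pure noise. If this graph is disconnected, nothing in the penalty ties its pieces together. The noise is a number for an intercept and a random function for a coefficient function, and the answer turns out to differ between the two.

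Nearest-neighbor connectivity is well understood in the plane. For $m$ uniform points in a square the threshold has order $\log m$ (Xue and Kumar 2004). It has a sharp constant (Balister et al. 2009), which lies between $0.3043$ and $0.4125$ (Balister et al. 2005; Walters 2012). Results for clustering and for the fused lasso in fixed dimension likewise use at least logarithmically many neighbors; see Brito et al. (1997), Maier et al. (2009) and Madrid Padilla et al. (2020). Linderman et al. (2017) use fewer edges by randomizing the neighbors, and obtain a giant component. The closest results with bounded $k$ are those of Häggström and Meester (1996), who prove percolation for $k=2$ in large fixed dimension, and Cooper and Frieze (1995), who prove connectivity for $k=3$ when all pairwise distances are independent. Recent analyses of fusion penalties assume a connected graph (Rosen and Xu 2026) or work with its connected pieces (Yoshida et al. 2026). We know of no earlier connectivity threshold for an infinite-dimensional law.

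We obtain three results.

1. For every fixed Gaussian law, the required number of neighbors equals an explicit spectral index up to absolute constants. In particular, a fixed number of neighbors connects a growing sample of Brownian paths with probability tending to one.
2. For Gaussian laws that vary with $m$, a stable rank of order $\log m$ makes a bounded $k$ sufficient, and a rank of smaller order rules it out.
3. In a balanced Gaussian FLM with finitely many large, separated groups, these results give conditions under which the fGAFL does, or does not, recover the groups.

Section 2 describes the model and the estimator. Section 3 states the theoretical results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. METHODOLOGY

### 2.1. MULTI-GROUP FLMS WITH SHARED ENVIRONMENTS

Suppose that $K$ subgroups are observed in the same $n$ environments, and that

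$$
Y_{ig}=\beta_g+\int_{\mathcal T}\mathcal X_i(\tau)\alpha_g(\tau)\,d\tau+\varepsilon_{ig},\qquad i=1,\dots,n,\quad g=1,\dots,K,
$$

where the predictor is centered so that $\sum_i\mathcal X_i=0$. Equality of intercepts defines a partition $\mathbb G_0$ of the subgroups, and equality of coefficient functions defines a partition $\mathbb G_1$.

Let $\mathbf U$ be a vector of $q$ spline basis functions, and let $\mathbf Z\ne0$ have rows $\int\mathcal X_i\mathbf U^\top$. With a roughness matrix $\mathbf P$, assume that $\mathbf M=\mathbf Z^\top\mathbf Z+\lambda^{\rm R}\mathbf P$ is positive definite. The subgroup-specific estimators are $\bar\beta_g=n^{-1}\sum_iY_{ig}$ and $\bar\gamma_g=\mathbf M^{-1}\mathbf Z^\top\mathbf Y_g$. The mean $\theta_g$ of $\bar\gamma_g$ depends only on $\alpha_g$. For independent errors of variance $\sigma^2$, its covariance is

$$
\Sigma=\sigma^2\mathbf M^{-1}\mathbf Z^\top\mathbf Z\,\mathbf M^{-1}. \tag{1}
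$$

### 2.2. NEAREST-NEIGHBOR PENALTY GRAPHS

The $k$-nearest-neighbor graph has an edge from each point to each of its $k$ nearest other points. Connectivity and components always refer to the undirected graph obtained by ignoring directions.

Let $G_0'$ and $G_1'$ be these graphs for $(\bar\beta_g)$ and $(\bar\gamma_g)$. After completing the square, the fGAFL minimizes

$$
\frac n2\sum_g(\beta_g-\bar\beta_g)^2+\frac12\sum_g(\gamma_g-\bar\gamma_g)^\top\mathbf M(\gamma_g-\bar\gamma_g)
+\lambda_0^{\rm F}\sum_{gg'\in G_0'}\omega_{0,gg'}|\beta_g-\beta_{g'}|
+\lambda_1^{\rm F}\sum_{gg'\in G_1'}\omega_{1,gg'}\|\gamma_g-\gamma_{g'}\|. \tag{2}
$$

The weights may be any positive, data-dependent numbers. Exact ties in the solution define the estimated partitions $\widehat{\mathbb G}_0$ and $\widehat{\mathbb G}_1$. The oracle estimator averages $\bar\gamma_g$ over each group of $\mathbb G_1$.

## 3. ASYMPTOTICS

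Let $X_1,\dots,X_m$ be independent with law $\mu=N(0,\Sigma)$ on a separable Hilbert space, and let $G_k$ be their $k$-nearest-neighbor graph. Here $\Sigma\neq0$ is any trace-class covariance, with positive eigenvalues $\nu_1\ge\nu_2\ge\cdots$. Its stable rank is $r(\Sigma)=\operatorname{tr}(\Sigma^2)/\nu_1^2$. For $t>0$, put

$$
s_j(t)=\frac{t\nu_j}{1+t\nu_j},\qquad d(t)=\sum_js_j(t)^2,\qquad h(t)=\frac12\sum_j\{\log(1+t\nu_j)-s_j(t)\}.
$$

Define the spectral index

$$
a(\Sigma)=\limsup_{t\to\infty}\frac{2h(t)}{d(t)}\in[1/2,\infty].
$$

Informally, $d(t)$ counts the principal components that matter at resolution $t^{-1/2}$, and $h(t)$ is the logarithm of the sample size needed to reach that resolution. We write "whp" for "with probability tending to one."

### 3.1. CONNECTIVITY OF THE NOISE GRAPH

For fixed $\Sigma$, let $k^*(\Sigma)$ be the least $k$ such that $G_k$ is connected whp as $m\to\infty$. Set $k^*(\Sigma)=\infty$ if there is no such $k$.

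**Theorem 1.** *There are absolute constants $0<c_0<C_0<\infty$ such that every fixed $\Sigma$ satisfies*

$$
c_0\,a(\Sigma)\le k^*(\Sigma)\le C_0\,a(\Sigma).
$$

*Moreover, for each fixed $k<c_0a(\Sigma)$, the probability that $G_k$ is connected tends to zero along a subsequence.*

*Remark 1.* Differentiation gives $th'(t)=d(t)/2$. If $\nu_j\sim cj^{-\alpha}$ with $\alpha>1$, then $d(t)$ is asymptotic to a multiple of $t^{1/\alpha}$, so $a(\Sigma)=\alpha$. Smoother noise therefore needs proportionally more neighbors. Brownian motion in $L_2[0,1]$ has $\alpha=2$. If only $\nu_j\asymp j^{-\alpha}$, the index is still finite.

A finite index forces $h$ to grow at least like a power of $t$. Hence $k^*=\infty$ whenever $\Sigma$ has finite rank or its eigenvalues decay faster than every power of $j$.

The covariance (1) changes with the design, so we also need a version for triangular arrays.

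**Theorem 2.** *Fix $a\ge1$ and $k$, and let $\Sigma$ depend on $m$. The constants of Theorem 1 can be chosen so that, along any sequence $m\to\infty$:*

*(i) if $r(\Sigma)\ge(\log m)/a$ and $k\ge C_0a$, then $G_k$ is connected whp;*

*(ii) if $\operatorname{rank}(\Sigma)\le(\log m)/a$ and $k<c_0a$, then $G_k$ is disconnected whp.*

*Remark 2.* Suppose that the stable rank is comparable to the rank $q$, as it is for isotropic noise. Then a bounded number of neighbors suffices if and only if $q$ is at least of order $\log m$. When $q\asymp\log m$, the number required has order $1+(\log m)/q$.

### 3.2. GROUP RECOVERY BY THE FGAFL

Return to Section 2, with $\Sigma$ given by (1). Let $K\to\infty$, and allow all other quantities to vary with $K$. We use the following assumptions.

(A1) The errors are independent $N(0,\sigma^2)$, and the design and $\lambda^{\rm R}$ are nonrandom.

(A2) Every group of $\mathbb G_0$ and $\mathbb G_1$ contains at least a fixed positive fraction of the subgroups.

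(A3) For a sufficiently large absolute constant $C_1$, subgroups in different groups of $\mathbb G_1$ satisfy
$$\|\theta_g-\theta_{g'}\|^2\ge C_1\{(\operatorname{tr}\Sigma^2\,\log K)^{1/2}+\nu_1\log K\},$$
and those in different groups of $\mathbb G_0$ satisfy $(\beta_g-\beta_{g'})^2\ge C_1\sigma^2(\log K)/n$.

Assumption (A1) makes the preliminary estimates within a group an independent Gaussian sample. Assumption (A2) bounds the number of groups. Assumption (A3) keeps edges from crossing between groups, so that connectivity is the only remaining obstacle to recovery.

**Theorem 3.** *Assume (A1)–(A3), and fix $a\ge1$.*

*(i) If $r(\Sigma)\ge(\log K)/a$ and $k\ge C_0a$ is fixed, then whp the components of $G_1'$ are the groups of $\mathbb G_1$. For any positive weights and all sufficiently large $\lambda_1^{\rm F}$, the estimator of $(\gamma_g)$ then equals the oracle estimator, and $\widehat{\mathbb G}_1=\mathbb G_1$.*

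*(ii) If $q\le(\log K)/a$ and $k<c_0a/2$ is fixed, then whp no choice of weights and $\lambda_1^{\rm F}$ gives $\widehat{\mathbb G}_1=\mathbb G_1$.*

*(iii) If $k\le0.4\log K$, then whp no choice of weights and $\lambda_0^{\rm F}$ gives $\widehat{\mathbb G}_0=\mathbb G_0$.*

*Remark 3.* In part (i), the penalty on the coefficient functions has at most $kK=O(K)$ terms. Part (iii) shows that the same construction fails for the intercepts however well their groups are separated. The two model components thus call for different numbers of neighbors.

## 4. DISCUSSION

Logarithmic growth in the number of neighbors is not needed once Gaussian noise has enough effective dimensions. For a fixed law, the index $a(\Sigma)$ determines exactly when a bounded number suffices, and gives that number up to a constant factor.

The results are asymptotic and the constants are not optimized, so they do not certify a particular choice such as $k=10$. Theorem 3 concerns graphs built from subgroup-specific estimates under a shared design. It does not cover graphs built from already fused estimates, unequal designs, or tuning by BIC. Those extensions remain open, as does the exact value of $k^*$ for Brownian motion.

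## SUPPLEMENTARY MATERIAL

### S.1. PRELIMINARIES

Restrict the space to the support of $\mu$, and write $x=\sum_j\sqrt{\nu_j}\,x_je_j$ in the eigenbasis. Under $\mu$, the coordinates $x_j$ are independent standard normal. In this supplement, $X$ and $Y$ denote random points, with $X\sim\mu$.

Put $L=\log m$ and $u=L^2/m$. Let $B_x$ be the closed ball centered at $x$ with mass $u$. A given ball of this mass contains fewer than $k$ sample points with probability $O(m^{-p})$ for every $p$. Constants $c,C$ are absolute, while $c',C'$ may depend on $k$, $a$ and, for a fixed law, $\Sigma$. Inequalities are asserted for large $m$, and null sets of ties are ignored.

Besides the Cameron–Martin formula and the Efron–Stein (1981) inequality, we use four standard facts; see Bogachev (1998) for the Gaussian ones.

* **(F1)** Gaussian measures are log-concave (Borell 1974). Consequently $F_x(v)=\mu\{y:\|y-x\|^2\le v\}$ is log-concave in $v$.
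* **(F2)** For $\delta\le1$ and $V^\delta=V+\{\Sigma^{1/2}v:\|v\|\le\delta\}$, Gaussian isoperimetry (Borell 1975) gives $\mu(V^\delta\setminus V)\ge c\delta\mu(V)\{1-\mu(V)\}$.
* **(F3)** The mean and a mode of a unimodal law differ by at most $\sqrt3$ standard deviations (Johnson and Rogers 1951).
* **(F4)** A quadratic polynomial $Q$ in Gaussian variables satisfies $E|Q-EQ|^p\le C_p(\operatorname{Var}Q)^{p/2}$.

The function $d$ is increasing, with $d\le4h$ and $d(\theta t)\ge\theta^2d(t)$ for $\theta\le1$. Integrating $th'=d/2$ gives

$$
h(te^T)\ge Td(t)/2,\qquad h(t)-h(e^{-3}t)\ge d(e^{-3}t)+d(t)/5. \tag{S.1}
$$

If $t\nu_1\le1$, then $d(t)\ge2h(t)$ and $d(t)\ge t^2\operatorname{tr}(\Sigma^2)/4$. If $t\nu_1\ge1$, then $d(t)\ge r(\Sigma)/4\ge1/4$.

We use exponential tilting, as in the theory of small balls (Lifshits 1997). Let $P_{x,t}$ have $\mu$-density $p_{x,t}(y)\propto e^{-t\|y-x\|^2/2}$, so that

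$$
\log p_{x,t}(y)=\frac12\sum_j\{\log(1+t\nu_j)+s_jx_j^2-t\nu_j(y_j-x_j)^2\}. \tag{S.2}
$$

Under $P_{x,t}$, the coordinates are independent $N(s_jx_j,1-s_j)$. Define

$$
Q_t^\pm(x)=\frac12\sum_js_j^2\Big(1\pm\frac{1-s_j}2\Big)x_j^2,\qquad \Delta(t)=20+3\sqrt{d(t)}.
$$

Both $Q_t^+$ and $\Delta$ increase with $t$. Finally, define $t(x)>0$ as twice the right derivative of $\log F_x$ at the point $v_0$ where $F_x(v_0)=u$.

**Lemma S.1.** *For every $x$ and $t=t(x)$, we have $h(t)\le2L$ and*

$$
h(t)+Q_t^-(x)-\Delta(t)\le\log(1/u)\le h(t)+Q_t^+(x)+\Delta(t). \tag{S.3}
$$

*Also, $1_{B_x}\le Lu\,p_{x,t'}$ for all $t'\in[e^{-1/L}t,t]$.*

*Proof.* Put $R(y)=t(\|y-x\|^2-v_0)/2$ and $\Lambda=\int e^{-R}d\mu\ge u$. Take $Y\sim P_{x,t}$ and an independent standard exponential $\zeta$. Then $R(Y)+\zeta$ has density $e^{-z}F_x(v_0+2z/t)/\Lambda$. By (F1), this density is log-concave, with mode $0$ and maximum $u/\Lambda$. Its variance is

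$$
\varsigma^2=1+d(t)/2+\Omega,\qquad \Omega=\sum_js_j^2(1-s_j)x_j^2 .
$$

A density bounded by $u/\Lambda$ has variance at least $\Lambda^2/(12u^2)$, so $\Lambda\le\sqrt{12}\,\varsigma u$. Fact (F3) gives $|ER(Y)+1|\le\sqrt3\,\varsigma$. Therefore

$$
H:=E\log p_{x,t}(Y)=-ER(Y)-\log\Lambda=h(t)+\tfrac12\textstyle\sum_js_j^2x_j^2
$$

satisfies $|H-\log(1/u)|\le4\varsigma\le\Omega/4+\Delta(t)$. This is (S.3).

Since $\varsigma^2\le1+2H$, we obtain $\varsigma=O(\sqrt L)$ and $h(t)\le H\le2L$. For $t'=\theta t$, Jensen's inequality gives $p_{x,t'}\ge\Lambda^{-\theta}\ge1/(e\Lambda)$ on $B_x$. This proves the last claim. ∎

**Lemma S.2.** *For every $t$,*
$$m\,\mu\{x:t(x)\le t\}\le CL^2\exp[8h(t)-\{1-s_1(t)\}L/3].$$

*Proof.* By (S.3) and monotonicity, $t(x)\le t$ implies $Q_t^+(x)\ge\log(1/u)-h(t)-\Delta(t)$. Write $Q_t^+=\sum_jw_jx_j^2/2$, where $w_j=s_j^2(3-s_j)/2\le s_j$. Set $\theta=1+(1-s_1)/2$. Then

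$$
1-\theta w_j\ge(1-w_j)^2,\qquad 1-w_j=(1-s_j)(1+s_j-s_j^2/2)\ge(1-s_j)e^{s_j-s_j^2}.
$$

Hence $Ee^{\theta Q_t^+(X)}\le e^{2h+d}\le e^{6h}$. Markov's inequality bounds the mass by $u^\theta e^{7.5h+1.5\Delta}\le Cu^\theta e^{8h}$. ∎

The next lemma shows that the balls around two random neighbors of a point overlap very little.

**Lemma S.3.** *(a) For every $x$, if $Y,Y'$ are independent with law $\mu(\cdot\mid B_x)$, then*
$$E\mu(B_Y\cap B_{Y'})\le L^Cu\,e^{-c\,d(t(x))}.$$

*(b) If $X,X'$ are independent with law $\mu$, then $E\mu(B_X\cap B_{X'})\le um^{-c_1}$ for an absolute constant $c_1\in(0,1)$.*

*Proof.* Suppose that $d(t_1)\ge e^{-6}$. By (S.1) and Lemma S.1, every $t(y)$ is at most $t_1e^{CL}$. There is therefore a grid of $O(L^2)$ values $t'\ge t_1/e$, all with $h(t')\le2L$, such that

$$
t(y)\ge t_1\quad\Longrightarrow\quad1_{B_y}\le Lu\,p_{y,t'}\ \text{ for some grid value }t'. \tag{S.4}
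$$

The Hellinger affinity of $N(\xi,v)$ and $N(\xi',v')$ is

$$
\{2\sqrt{vv'}/(v+v')\}^{1/2}\exp[-(\xi-\xi')^2/\{4(v+v')\}]. \tag{S.5}
$$

For $t(y),t(y')\ge t_1$, bound $\mu(B_y\cap B_{y'})$ by $Lu\sum_{t',t''}\int(p_{y,t'}p_{y',t''})^{1/2}d\mu$. Now integrate (S.5) over independent $Y,Y'\sim P_{x,t}$, allowing $t=0$. With $\bar s_j=s_j(t_1/e)$, this gives

$$
E\{\mu(B_Y\cap B_{Y'});\,t(Y),t(Y')\ge t_1\}\le L^Cu\prod_j\Big[1+\frac{\bar s_j^2\{1-s_j(t)\}}{2(1-\bar s_j)}\Big]^{-1/2}. \tag{S.6}
$$

(a) Let $t=t(x)$ and $t_1=e^{-3}t$. We may assume that $d(t)\ge1$. Since $\mu(\cdot\mid B_x)\le LP_{x,t}$, we may also take $Y,Y'\sim P_{x,t}$. The fraction in (S.6) is at least $e^{-8}s_j(t)^2/2$, so the product is at most $e^{-cd(t)}$.

It remains to bound the probability that $t(Y)\le t_1$. Write $s=s_j(t)$, and let $w$ be the $j$th weight of $Q_{t_1}^+$. Then

$$
Ee^{wY_j^2/2}=\{1-w(1-s)\}^{-1/2}\exp\Big[\frac{ws^2x_j^2}{2\{1-w(1-s)\}}\Big].
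$$

From $w\le s^2(3-s)/2$ we get $w(2-s)\le(1+s)/2$, and hence $w/\{1-w(1-s)\}\le(1+s)/2$. Also $w(1-s)\le1/4$ and $w\le\frac32s_j(t_1)^2$. Taking the product over $j$,

$$
Ee^{Q_{t_1}^+(Y)}\le e^{Q_t^-(x)+d(t_1)}.
$$

By (S.3), $t(Y)\le t_1$ implies $Q_{t_1}^+(Y)\ge Q_t^-(x)+h(t)-h(t_1)-2\Delta(t)$. By (S.1), this has probability at most $e^{-d(t)/5+2\Delta(t)}\le Ce^{-d(t)/10}$.

(b) Choose $t_1$ with $h(t_1)=L/10$. Lemma S.2 gives $\mu\{t(x)\le t_1\}\le CL^2m^{-1/5}$. Apply (S.6) with $t=0$. On $(0,1)$ we have

$$
\log[1+s^2/\{2(1-s)\}]\ge c\{-\log(1-s)-s\},
$$

because the ratio of the two functions tends to one at both endpoints. The product is thus at most $e^{-ch(t_1/e)}$. Finally, $d\le4h$ gives $h(t_1/e)\ge e^{-2}h(t_1)$. ∎

### S.2. PROOF OF THE UPPER BOUNDS

Rescale so that $\operatorname{tr}\Sigma^2=1$. In Theorem 1, put $a=a(\Sigma)<\infty$. In both that setting and Theorem 2(i), there are $A\in[1/2,8a]$ and sequences $\ell,h_0$, with $\log L\le\ell=o(h_0)$ and $h_0\le L$, such that:

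* **(U1)** whp $h(t(X_i))\ge h_0$ for all $i$;
* **(U2)** $h(t)\le Ad(t)$ whenever $h_0\le h(t)\le2L$;
* **(U3)** $h(e^{C'\ell})\ge5L^2/\ell$ for some $C'$.

For a fixed law, $h\le ad$ eventually, and hence $h(t)\ge c't^{1/(2a)}$ for large $t$. Take $A=a$, $\ell=\log L$ and $h_0=L^{1/(8a)}$. Conditions (U2) and (U3) follow. The solution of $h(t)=h_0$ is $O(L^{1/4})$, so Lemma S.2 gives (U1).

Under Theorem 2(i), take $A=8a$, $\ell=\sqrt L$ and $h_0=L/(64a)$. Since $h(1/\nu_1)\ge L/(16a)$, the solution of $h(t)=h_0$ has $s_1\le1/2$, and Lemma S.2 gives (U1). The bounds following (S.1) give (U2). They also give $d(\sqrt{L/a})\ge L/(4a)$, which implies (U3) by (S.1).

The proof first excludes small components. It then shows that a fresh point is likely to be adjacent to every remaining component.

**Lemma S.4.** *There are $k_0\le CA$ and $b=e^{ch_0/A}$ for which the following holds whp. If $S$ is a nonempty set of sample points, and every $x\in S$ has at least $k_0$ other points of $S$ in $B_x$, then $|S|>b$.*

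*Proof.* Say that $x$ has level $\eta\in\{h_0,2h_0,4h_0,\dots\}$ if $\eta\le h(t(x))<2\eta$. By (U1), whp every sample point has a level. By Lemma S.2, the expected number of sample points at level $\eta$ is at most $e^{17\eta}$.

Let $f_x(z)=\Pr(z\in B_Y)$, where $Y\sim\mu(\cdot\mid B_x)$. For $x$ at level $\eta$, Lemma S.3(a) and (U2) give

$$
\int f_x^2\,d\mu\le\gamma_\eta^3u,\qquad \gamma_\eta=e^{-c_3\eta/A},
$$

with $c_3>0$ absolute. Thus $T_x=\{f_x>\gamma_\eta\}$ has mass at most $\gamma_\eta u$. Set $k_1=\lceil300A/c_3\rceil$. Since $\sum_\eta e^{17\eta}(L^2\gamma_\eta)^{k_1}\to0$, whp no sample point $x$ has $k_1$ other sample points in $T_x$. Take $k_0=k_1+2$ and $b=\gamma_{h_0}^{-1/2}$.

Suppose that a set $S$ as in the statement has $|S|\le b$. Choose a root in $S$ of minimal level $\eta$, and give it $k_0$ children from $S$ in its ball. Whenever a leaf $y$ has two points of $S\cap B_y$ outside the tree, attach them as its children. The final tree has $n\ge k_0$ nonroot vertices and at least $n/2$ leaves.

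Each leaf $y$, with parent $x$, has at least $k_0-1$ other tree vertices in $B_y$. One of them, $z(y)$, lies outside $T_x\cup\{x\}$, so $f_x(z(y))\le\gamma_\eta$. The graph with edges $\{y,z(y)\}$ is 3-colorable, since no subgraph has more edges than vertices. We can therefore mark at least $n/6$ leaves so that $z(y)$ is unmarked whenever $y$ is marked.

Now count such marked trees. Given the unmarked points, each marked leaf meets its requirements with probability at most $ub\gamma_\eta\le u\gamma_\eta^{1/2}$. Every other nonroot vertex contributes a factor $u$. There are at most $C^n$ marked shapes, so the expected number of trees is at most

$$
\sum_\eta\sum_{n\ge k_0}e^{17\eta}\big(CL^2\gamma_\eta^{1/12}\big)^n\to0. \qquad ∎
$$

For the rest of this section, put $k=k_0+2$. Work on the event that Lemma S.4 holds and that each $B_{X_i}$ contains the $k$ nearest neighbors of $X_i$. Every component of $G_k$ then has more than $b$ vertices. Note that $b$ exceeds every fixed power of $e^\ell$.

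For a set $S$ of sample points, rank the whole sample by distance from $y$, and define

$$
V_S=\{y:\text{the nearest point of }S\text{ has rank}<k\},\qquad D_S=\{y:\text{it has rank exactly }k\}.
$$

**Lemma S.5.** *Whp, every nonempty $S$ satisfies*
$$\mu(D_S)\ge e^{-C'\ell}\mu(V_S)\{1-\mu(V_S)\}-m^{-2}.$$

*Proof.* Let $\phi_i(y)=\|y-X_i\|^2-\|y\|^2$, with order statistics $\phi_{(i)}$, and let $W_i=\Sigma^{1/2}X_i$. Shifting $y$ by $\Sigma^{1/2}v$ changes $\phi_i$ by $-2\langle v,W_i\rangle$. With the constant of (U3), put

$$
\rho=e^{-C'\ell},\qquad n_1=k+\lceil3L/\ell\rceil,\qquad \omega=\rho e^{-\ell}/(2L^2).
$$

Then $n_1\le4L/\ell\le L$. The following three properties hold whp.

*First, $\|W_i\|\le L$ for all $i$.* This follows from Gaussian concentration, since $E\|W_i\|^2=1$.

*Second, each $W_i$ is at distance at least $\rho$ from the span of any $n_1-1$ others.* By eigenvalue interlacing and a Chernoff bound, a given choice fails with probability at most

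$$
e^{1/2}\prod_{j\ge n_1}(1+\nu_j^2/\rho^2)^{-1/2}\le e^{1/2}(1+1/\rho)^{n_1}e^{-h(1/\rho)}.
$$

Here we used $\log(1+z^2)\ge\log(1+z)-z/(1+z)$. Condition (U3) permits a union bound over the at most $m^{n_1}$ choices.

*Third, $\mu\{y:\phi_{(n_1+1)}(y)\le\phi_{(k)}(y)+\omega\}\le m^{-2}/2$.* Fix $y$. The variables $U_i=F_y(\|X_i-y\|^2)$ are independent uniforms, and $m^{-4}\le U_{(k)}\le u$ except with probability $2m^{-3}$. The proof of Lemma S.1, with $m^{-4}$ in place of $u$, gives $h(t)\le5L$ for the corresponding $t$. By (U3) and concavity, $\log F_y$ therefore has slope at most $1/(2\rho)$ wherever $F_y\ge m^{-4}$. The event in question then puts $n_1+1-k$ further uniforms within $u\omega/\rho$ of $U_{(k)}$. This has probability at most $(2L^2\omega/\rho)^{n_1+1-k}\le m^{-3}$. Fubini's theorem and Markov's inequality give the property.

Put $\delta=\rho\omega/L^5$. Take $y\in V_S^\delta\setminus V_S$ outside the set in the third property. Let $X_i$ be the point of $S$ nearest to $y$. Its rank is at least $k$, and

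$$\phi_i(y)\le\phi_{(k-1)}(y)+4L\delta.$$

Some initial segment $T$ of the ranking, with $k\le|T|\le n_1$, is followed by a gap of at least $\omega/n_1$. Choose the shortest such segment; it contains $i$. Let $I$ consist of $i$ and the first $k-1$ indices.

Choose $v$ in the span of $\{W_l:l\in T\}$ with $\langle v,W_l\rangle=4L\delta\,1_{\{l\in I\}}$ for $l\in T$. The second property gives $\|v\|\le4k\omega/L^4$. At $y'=y+\Sigma^{1/2}v$, the set $T$ is therefore still an initial segment. The set $I$ occupies the first $k$ ranks, with $i$ last. Hence $y'\in D_S$.

The vector $v$ is determined by $(T,I)$, and so by $y'$ and $|T|$. Thus $y\mapsto y'$ is at most $n_1$-to-one. There are at most $m^{2n_1}$ possible vectors $v$, each of norm at most $L^{-3}$. Outside a set of mass $m^{-2}/2$, all of them satisfy $\sum_jv_jy_j\le1$. The Cameron–Martin formula now gives

$$
n_1\,\mu(D_S)\ge e^{-2}\{\mu(V_S^\delta\setminus V_S)-m^{-2}\}.
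$$

Apply (F2), noting that $\delta=e^{-O(\ell)}$. ∎

The next two lemmas combine sample compression (Littlestone and Warmuth 1986) with the removal and addition of random points, in the spirit of sprinkling (Ajtai et al. 1982). They rest on the following observation.

**(O)** Let $U$ be a set of original sample points in a directed graph, with no edge entering $U$ from outside. Suppose that all but $N$ vertices $x\in U$ have at least $k_0$ out-neighbors in $U\cap B_x$. Then, for some set $\mathcal R$ of at most $|U|/b+N$ vertices, $U$ is exactly the set of vertices from which $\mathcal R$ can be reached.

To see this, choose one vertex from each terminal strongly connected class of the graph induced on $U$. By Lemma S.4, a class containing no exceptional vertex has more than $b$ members.

**Lemma S.6.** *Whp, every component $S$ of $G_k$ satisfies $\mu(V_S)\ge|S|/(100m)$.*

*Proof.* Fix a size $n>b$, and put $j=\lceil n/L^2\rceil$ and $\epsilon=n/(100m)$. Suppose that a component $S$ of size $n$ has $\mu(V_S)<\epsilon$.

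For a $j$-subset $J$ of $S$, call a vertex exceptional if it has at least two out-neighbors in $J$. By Markov's inequality, at least half of these subsets have at most $N=k^2j^2/n=O(j/L^2)$ exceptional vertices.

Delete such a set $J$ and rebuild the graph. Vertices outside $S$ keep their out-neighbors. By (O), $S\setminus J$ is specified by a set $\mathcal R$ of $O(j/L^2)$ vertices, for which there are $e^{o(j)}$ choices. Let $V$ be the set of points whose nearest undeleted sample point lies in $S\setminus J$. Then $V\subset V_S$, and $V$ contains at least $j-N$ points of $J$.

For fixed index sets $J$ and $\mathcal R$, the set $V$ is determined by the points outside $J$. The probability that $\mu(V)<\epsilon$ and that $V$ contains so many points of $J$ is at most $2^j\epsilon^{j-N}=(2\epsilon)^je^{o(j)}$. Counting pairs $(J,\mathcal R)$ bounds the probability that $S$ exists by

$$
2\binom mj\binom nj^{-1}(2\epsilon)^je^{o(j)}\le2(2e/100)^je^{o(j)}\le2^{-j}.
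$$

Since $j\ge b/L^2\gg L$, these bounds sum to $o(1)$ over $n$. ∎

**Lemma S.7.** *Let $\kappa=e^{-C'\ell}$ for any fixed $C'>0$. Whp, every component $S$ of $G_k$ satisfies $\mu(D_S)<\kappa|S|/m$.*

*Proof.* Whp, the points $y$ for which $B_y$ contains fewer than $k$ sample points have mass at most $m^{-2}$. Work also on this event. Fix $n>b$, and let $\pi_n$ be the probability that some component $S$ of size $n$ violates the conclusion. Removing those points $y$ from $D_S$ leaves a set $D$ of mass at least $z=\kappa n/(2m)$. Put

$$
\theta=\kappa/L^7,\qquad j=\lceil\theta zm\rceil .
$$

Then $j\gg L$, $j\le2\theta zm$ and $n/b\le j/L^2$.

Add $j$ independent points from $\mu$. With probability at least $z^j$, they all fall in $D$; condition on this event. Call $x\in S$ exceptional if $B_x$ contains two new points. Call a new point $y$ exceptional if $B_y$ contains another new point. The expected number of exceptions is at most

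$$
n(ju/z)^2+j^2u/z=O(j/L^3).
$$

With conditional probability at least $1/2$, there are therefore at most $j/L^2$ exceptions.

In the $(k-1)$-nearest-neighbor graph of the enlarged sample, no edge enters $S$. Each nonexceptional $x\in S$ has at least $k-2=k_0$ out-neighbors in $S\cap B_x$. By (O), $S$ is specified by at most $2j/L^2$ vertices.

In the enlarged $k$-nearest-neighbor graph, every nonexceptional new point has an edge into $S$, while no old point outside $S$ has one. The set of new points can thus be reconstructed from the enlarged sample by naming at most $3j/L^2$ vertices. It belongs to a family of $e^{o(j)}$ subsets defined without reference to the labels. By exchangeability,

$$
\pi_nz^j/2\le e^{o(j)}\binom{m+j}j^{-1}\le e^{o(j)}(2\theta z)^j .
$$

Hence $\pi_n\le2^{-j}$, and $\sum_n\pi_n\to0$. ∎

**Proof of the upper bound in Theorem 1 and of Theorem 2(i).** By Lemmas S.5–S.7, whp every component $S$ of $G_k$ satisfies

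$$
1-\mu(V_S)\le e^{C'\ell}(100\kappa+1/m),
$$

where $C'$ is the constant of Lemma S.5. Choosing the exponent in $\kappa$ large enough makes the right side at most $1/L$.

Each $y$ belongs to at most $k-1$ of the sets $V_S$, so there are at most $2k$ components. With conditional probability at least $1-2k/L$, a fresh point belongs to every $V_S$. The $(k+1)$-nearest-neighbor graph on the resulting $m+1$ points contains the old graph and joins the fresh point to every component. It is therefore connected.

Since $k+1=k_0+3\le C_0a$, applying this argument with $m-1$ in place of $m$ proves both assertions. ∎

### S.3. PROOF OF THE LOWER BOUNDS

As in the plane (Xue and Kumar 2004; Balister et al. 2005), the obstruction is a tight set of $k+1$ points. The main difficulty is to prevent edges from entering that set.

**Proposition S.1.** *Let $c_2=c_1/8$, with $c_1$ from Lemma S.3, and fix $k$. Suppose that, along a sequence $m\to\infty$, there are $t_*$ with $h(t_*)\ge2L$ and $d(t_*)\le c_2L/k$. Then $G_k$ is disconnected whp along that sequence.*

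*Proof.* Let $N$ count the components with $k+1$ vertices.

*Step 1: variance.* Adding a point of in-degree $I$ changes $N$ by at most $1+k+2I$. We have $EI=k$, and Lemma S.3(b) gives

$$EI(I-1)\le m^2um^{-c_1}+o(1).$$

The Efron–Stein inequality yields $\operatorname{Var}N\le m^{2-c_1+o(1)}$. By Chebyshev's inequality, it suffices to prove that

$$
EN\ge m^{1-2c_2-o(1)}. \tag{S.7}
$$

*Step 2: correlated clumps.* Define $t$ by $h(t)=L+L^{2/3}$. Since $h(t_*/k)\ge2L-d(t_*)(\log k)/2>h(t)$, we have $d(kt)\le c_2L/k$.

A *clump* is a centered Gaussian $(k+1)$-tuple whose $j$th coordinates have unit variances and pairwise correlation $s_j=s_j(t)$, independently over $j$. Each member has law $\mu$. Under the clump law, the log likelihood ratio against $\mu^{k+1}$ has variance $k(k+1)d(t)/2=O(L)$ and mean

$$
\mathcal K=kh(t)+\frac12\sum_j\{ks_j-\log(1+ks_j)\}\le kh(t)+2k\,d(kt). \tag{S.8}
$$

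The inequality uses $ks-\log(1+ks)\le\min(ks,k^2s^2)$ and $s_j(kt)\ge\min(ks_j,1)/2$.

For two members $X,X'$ of a clump, (S.2) shows that $\log p_{X,t}(X')$ has mean $h(t)$ and variance $O\{d(t)\}=O(L)$. The ball centered at $X$ with $X'$ on its boundary has mass at most $1/p_{X,t}(X')$.

Call a clump *tight* if all these balls have mass at most $m^{-1}L^{-3}$ and its log likelihood ratio is at most $\mathcal K+L^{2/3}$. By (F4), a clump fails to be tight with probability $O(L^{-3})$.

*Step 3: possible incoming edges.* Draw $m$ independent clumps, with first members $Y_1,\dots,Y_m$. Call a clump *good* if it is tight and no point of another clump lies in any of its small balls.

Put $n_0=3k(k+1)$ and $m'=m-n_0k$. Let $\mathcal I$ be the set of $i\ge2$ for which some member of clump 1 is closer to $Y_i$ than the $k$th nearest point of $\{Y_l:2\le l\le m',\,l\ne i\}$. Exchangeability gives $E|\mathcal I|\le k(k+1)+o(1)$. Hence $|\mathcal I|<n_0$ with probability at least $1/2$.

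Let $\mathcal I^*$ be the set of $i\ge2$ for which $B_{Y_i}$ meets clump 1. The following statements hold whp:

* $\mathcal I\subset\mathcal I^*\subset\{2,\dots,m'\}$;
* at most $L^3$ of all the points $y$ have a ball $B_y$ meeting clump 1;
* every clump indexed by $\{1\}\cup\mathcal I^*$ is good.

The first two follow from the binomial bound in Section S.1 and from $\Pr(i\in\mathcal I^*)\le(k+1)u$.

For the third, clump 1 itself is good except with probability $O(L^{-3})$. The expected number of $i\in\mathcal I^*$ whose clump is not tight, or has a point of a third clump in a small ball, is $O(mu\,L^{-3})=o(1)$. The expected number of tight clumps with a member of clump 1 in a small ball is $O(L^{-3})$.

By symmetry among $2,\dots,m'$, there is an $n\le n_0$ such that these statements and the equality $\mathcal I=\{2,\dots,n\}$ hold together with probability at least $c'm^{1-n}$.

*Step 4: counting components.* Keep clumps $1,\dots,n$ in full, together with $Y_{n+1},\dots,Y_{m-nk}$. This gives $m$ points. On the event just described, members of the retained clumps point only within their own clumps. No other point has an edge into clump 1, so clump 1 is a component.

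Moreover, each of clumps $2,\dots,n$ consists of a point $y$ and its $k$ nearest neighbors, where $y$ is one of at most $L^3$ points whose ball meets clump 1. By the likelihood ratio bound, an independent sample has this configuration, in the given positions, with probability at least

$$c'm^{1-n}e^{-n(\mathcal K+L^{2/3})}.$$

Sum over the $\{1+o(1)\}m^{n(k+1)}$ ordered choices of positions. Each component is counted $O(L^{3n})$ times, so

$$
EN\ge m^{1-o(1)}e^{-n(\mathcal K-kL)}. \tag{S.9}
$$

*Step 5: two cases.* By passing to subsequences, we may assume that either $d(t)=o(L)$ or $d(t)\ge\delta L$ for a fixed $\delta>0$.

In the first case, $d(kt)\le k^2d(t)=o(L)$. Then (S.8) and (S.9) give (S.7).

In the second case, we show that $\mathcal I^*$ is empty whp. This is a form of the hubness phenomenon described by Radovanović et al. (2010). We may then take $n=1$, and (S.7) again follows from (S.8) and (S.9).

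Put $t_1=e^{-3}t$. By (S.1) and (S.3), $t(X)\le t_1$ implies $Q_{t_1}^+(X)\ge d(t_1)+\delta L/6$. This quadratic form has mean at most $d(t_1)$ and variance $O(L)$, so the event has probability $O(L^{-3})$. Hence whp no $i\in\mathcal I^*$ has $t(Y_i)\le t_1$.

For the remaining indices, use the grid in (S.4). Let $\bar p_{t'}=\int p_{y,t'}\,d\mu(y)$. This is the density of a centered Gaussian law with independent coordinates of variance $1-s_j(t')\{1-s_j(t')\}$. Condition on a member $X$ of clump 1, and use $\min(1,z)\le\sqrt z$ and (S.5). The probability that some remaining ball contains $X$ is at most

$$
E\min\Big\{1,\,L^3\sum_{t'}\bar p_{t'}(X)\Big\}\le L^C\max_{t'}\exp\Big[-c\sum_js_j(t')^2\{1-s_j(t')\}^2\Big].
$$

Every grid value satisfies $d(t')\ge e^{-8}\delta L$ and $h(t')\le2L$. At most $4L/\{\log(1/\epsilon)-1\}$ indices therefore have $1-s_j(t')<\epsilon$. For a sufficiently small $\epsilon$ depending on $\delta$, the other indices contribute at least half of $d(t')$. The sum in the exponent is then at least $\epsilon^2d(t')/2$, and the bound tends to zero. ∎

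**Proof of the lower bound in Theorem 1 and of Theorem 2(ii).** Take $c_0=c_2/5$. If $k<c_0a(\Sigma)$, choose $t_*\to\infty$ with $2h(t_*)/d(t_*)\ge k/c_0$, and put $m=\lfloor e^{h(t_*)/2}\rfloor$. Proposition S.1 applies along these values of $m$.

For Theorem 2(ii), choose $t_*$ with $h(t_*)=2L$, and use $d(t_*)\le\operatorname{rank}(\Sigma)$. ∎

### S.4. PROOF OF THEOREM 3

Let $\zeta\sim N(0,2\Sigma)$, and let $v$ be fixed. The inequality of Laurent and Massart (2000, Lemma 1) and the normal tail bound show that, except with probability $O(K^{-3})$,

$$
\big|\|\zeta\|^2-2\operatorname{tr}\Sigma\big|\le C\{(\operatorname{tr}\Sigma^2\log K)^{1/2}+\nu_1\log K\},\qquad|\langle\zeta,v\rangle|\le C\|v\|(\nu_1\log K)^{1/2}.
$$

Apply this to every pair of subgroups, and likewise to the intercepts. Under (A3), whp all within-group distances are smaller than all between-group distances. Each penalty graph is then the disjoint union of the nearest-neighbor graphs of its groups.

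Objective (2) separates into an intercept problem and a function problem. For either problem, let $\mathcal M$ be the subspace of vectors that are constant on the components of its graph. The penalty vanishes on $\mathcal M$, and the minimizer over $\mathcal M$ consists of the component averages of the preliminary estimates. Almost surely, averages over distinct nonempty index sets are distinct.

(i) By (A2) and Theorem 2(i), whp every group is connected. The minimizer over $\mathcal M$ is then the oracle estimator. At that point, the gradient of the quadratic part is orthogonal to $\mathcal M$. The weighted penalty is a norm on the finite-dimensional quotient by $\mathcal M$. For large $\lambda_1^{\rm F}$, its subdifferential therefore contains the negative gradient, and the oracle estimator is the global minimizer.

(ii) Suppose that a solution has the true partition. It then lies in $\mathcal M$, so it equals the vector of component averages and takes distinct values on distinct components. Recovery is thus impossible, for all weights and tuning parameters simultaneously, if some group is disconnected. A group of size $m$ has $\log K\le2\log m$ for large $K$, so Theorem 2(ii) applies with $\max(a/2,1)$ in place of $a$.

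(iii) By the same argument, it suffices to disconnect one intercept group. On the line, no edge crosses a gap that exceeds both the sum of the $k$ preceding gaps and the sum of the $k$ following gaps.

Represent the uniform spacings of the group as normalized independent exponentials. Between ranks $0.4m$ and $0.6m$, the normal density whp varies by a factor less than two. It therefore suffices that one exponential exceed twice the sum of its $2k$ neighbors. This has probability $9^{-k}\ge K^{-0.88}$. There are at least a constant multiple of $K/\log K$ disjoint blocks in this range, so whp such a gap exists. ∎
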